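# A Converse Theorem for Polynomialization: Beyond Elementary Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which nonlinear systems can be globally stabilized with a linear feedback and a quadratic Lyapunov function after polynomialization. We allow basis functions to be added, and we require the Lyapunov inequality on the image of the lifting. For a compact family of polynomializable systems with $n$ states and $m$ inputs, such a certificate exists if and only if some smooth feedback globally stabilizes the family under time-varying parameters and the closed-loop linearizations share a quadratic Lyapunov function. At most $70n^2(m+1)$ functions have to be added. They are built from real elementary functions and two evaluations of an explicit integral. For a single system, the integral can be avoided under growth bounds by iterated exponentials. In particular, every globally exponentially stable rational vector field without real poles has an elementary Lyapunov function. Finally, we construct a globally asymptotically stable polynomial vector field on $\mathbb R^8$, with Hurwitz Jacobian, that has no Lyapunov function given away from the origin by a real elementary formula. The results concern existence and do not provide a design algorithm.

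## I. Introduction

Polynomialization appends nonlinear basis functions to the state of a system until the dynamics become polynomial [2], [3]. It makes non-polynomial models accessible to sum-of-squares (SOS) analysis [4]. Strässer, Berberich, and Allgöwer [1] use it for data-driven control. They lift an unknown system with elementary functions such as $\exp$, $\sin$, and $\ln$, and then search for a polynomial feedback and a Lyapunov function that is quadratic in the lifted state. They note that the lifting is not unique, and that ignoring the dependencies between its components is conservative. This raises a question: if the dependencies are respected and the lifting may be enlarged, which systems are within reach, and are elementary basis functions enough?

Classical converse theorems do not decide this. They provide smooth Lyapunov functions [5], or changes of variables that make them quadratic [6], but no finite family closed under differentiation. Polynomial Lyapunov functions exist on bounded sets under exponential stability [7], and rational ones exist for asymptotically stable homogeneous systems [8]. The liftings in [9] preserve local exponential stability of polynomial systems.

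Globally, polynomial Lyapunov functions can fail to exist [10], [11], even under global exponential stability [12]. At a non-hyperbolic equilibrium, analytic ones can fail as well [13]. These obstructions do not exclude elementary formulas. For instance, the system in [10] has the Lyapunov function $\ln(1+\xi_1^2)+\xi_2^2$.

In the present paper, we answer both parts of the question. First, we characterize the compact families of systems that are quadratically stabilized in some lifting. Compared with smooth robust stabilization, the only additional restriction is that of linear quadratic stability at the origin. The number of added functions depends only on $n$ and $m$. Second, we show that elementary functions suffice for a single system whose growth and transients are bounded by iterated exponentials. Third, we construct a stable polynomial system for which no real elementary Lyapunov function exists, even if only $\dot V\le0$ is required.

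The positive results build on universal formulas. Laczkovich and Ruzsa [14] and Bournez and Pouly [15] approximate continuous functions on the real line by formulas or differential equations of fixed size, and Yarotsky [16] does so on cubes. From these works we take the idea of storing a table in one real constant and reading it by rounding. Here we need, and prove, a version that also approximates the gradient, on all of $\mathbb R^n$, with an error that decays as fast as prescribed.

*Outline:* Section II introduces the problem and the function classes. Section III contains the approximation result and the two converse theorems. Section IV constructs the counterexample, and Section V concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a differentiable function $E$, we abbreviate $\langle E\rangle=|E|+|\nabla E|$, understood pointwise, so that $\langle E_1E_2\rangle\le\langle E_1\rangle\langle E_2\rangle$. The integer vector nearest to $y$ is $\lfloor y\rceil$. The $\ell$-fold iterate of $\exp$ is $\exp_\ell$. A function $E$ is *tower-bounded* if $|E(\xi)|\le\exp_\ell(|\xi|)$ for some $\ell$. Sums, products, and compositions preserve this property. The letter $C$ denotes constants that may change from line to line.

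## II. Preliminaries

We first formulate the stabilization problem (Section II-A) and then describe the functions from which the liftings are built (Section II-B).

### A. Problem setting

**Definition 1 (Lifting).** A *lifting* is a smooth map $\Psi:\mathbb R^n\to\mathbb R^L$ with $\Psi(0)=0$ whose first $n$ components are the coordinates $\xi$, and whose partial derivatives are polynomials in $\Psi$.

Subtracting constants from the components preserves the last property, so $\Psi(0)=0$ is only a normalization. Given a lifting $\Psi_0$, we consider

$$
\dot\xi=f_\theta(\xi)+g_\theta(\xi)u=\frac{AZ(\Psi_0(\xi))+BH(\Psi_0(\xi))u}{p_\theta(\xi)},\qquad p_\theta=1+PZ_p(\Psi_0). \tag{1}
$$

Here $u\in\mathbb R^m$ with $m\ge0$, the entries of $Z,H,Z_p$ are monomials, and $\theta=(A,B,P)$ ranges over a set $\Sigma$. The choice $\Psi_0(\xi)=\xi$ gives the rational systems of [1, Sec. III]. Omitting $Z_p$ gives the systems of [1, Sec. IV].

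**Assumption 2.** The set $\Sigma$ is nonempty and compact, $Z(0)=0$, $Z_p(0)=0$, and $p_\theta(\xi)\ne0$ for all $\theta\in\Sigma$ and $\xi\in\mathbb R^n$.

For example, if there is no denominator, $\Sigma$ may be the set of parameters consistent with data under the noise bound of [1], provided the regressor matrix has full row rank.

**Definition 3.** System (1) is *quadratically stabilized in the lifting* $\Psi$ if $\Psi$ contains the components of $\Psi_0$ and there are $K\in\mathbb R^{m\times L}$, $\mathcal X\succ0$, and $\varepsilon>0$ with

$$
2\Psi^\top\mathcal X\,\frac{\partial\Psi}{\partial\xi}\,(f_\theta+g_\theta K\Psi)\le-\varepsilon|\Psi|^2\qquad\text{for all }\xi\in\mathbb R^n,\ \theta\in\Sigma. \tag{2}
$$

In the lifted state $x=\Psi(\xi)$, the controller is $u=Kx$ and the Lyapunov function is $x^\top\mathcal Xx$. Since $\mathcal X\succ0$, every auxiliary function enters the Lyapunov function. Inequality (2) is imposed on the image of $\Psi$. On all of $\mathbb R^L$, it would already fail for the lifted pendulum in [1], which conserves the sum of the squares of its sine and cosine coordinates under every input.

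### B. Elementary functions and scales

**Definition 4 (Elementary function).** Let finitely many real functions on a connected open set $\Omega$ be given. An *elementary step* applies one of

$$
\exp,\quad\sin,\quad\cos,\quad\arctan,\quad 1/(\cdot),\quad\ln,\quad\sqrt{\cdot}
$$

to a real polynomial $h$ in these functions. For the reciprocal, $h$ must have no zero in $\Omega$. For $\ln$ and $\sqrt\cdot$, it must be positive. A function is *elementary on* $\Omega$ if it is a polynomial in the coordinates and the results of finitely many successive steps starting from them.

These are the functions of [1, Table II] together with $\arctan$. Arbitrary real constants are allowed, but complex intermediate values are not. Elementary functions are analytic, and they are closed under differentiation and composition.

A step can be carried out within a lifting by appending its result and at most one *companion*. The companions of $\sin h$, $\cos h$, $\arctan h$, $\ln h$, $\sqrt h$ are $\cos h$, $\sin h$, $1/(1+h^2)$, $1/h$, $1/\sqrt h$, respectively.

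We also need rapidly growing functions that dominate their own auxiliary variables.

**Definition 5 (Scale).** A *scale* is a nondecreasing function $G$ on $[0,\infty)$ with $G(s)\ge1+s$ that is the first component of a solution $\gamma$ of a polynomial differential equation $\gamma'=\Pi(\gamma)$ with $|\gamma|\le CG^2$.

Every scale satisfies $|\gamma'|\le CG^N$ for some integer $N\ge0$. The function $\exp_\ell$ is a scale, with $\gamma=(\exp_\ell,\dots,\exp_1)$. For irrational $\alpha,\beta$, define

$$
G_{\alpha\beta}(s)=1+\int_1^{1+s}\Big(\frac1{D_\alpha(t)}+\frac1{D_\beta(t)}\Big)dt,\qquad D_\alpha(t)=\sin^2\pi t+\sin^2\pi\alpha t. \tag{3}
$$

Using small denominators of this kind to produce fast growth goes back to [17]; see also [15].

**Lemma 6.** The function $G_{\alpha\beta}$ is a scale whose vector $\gamma$ has nine components. For every locally bounded $M:[0,\infty)\to[0,\infty)$, there are $\alpha,\beta,C$ with $M\le CG_{\alpha\beta}$.

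*Proof.* Let $\gamma$ consist of $G=G_{\alpha\beta}$, the two reciprocals in (3), and the sines and cosines of $\pi t,\pi\alpha t,\pi\beta t$, at $t=1+s$. This vector solves a polynomial equation. The integrand is at least $1$, so $G\ge1+s$. From $|D_\alpha'|\le CD_\alpha^{1/2}$ we get $|(D_\alpha^{-1/2})'|\le C/D_\alpha\le CG'$. Integration gives $1/D_\alpha\le CG^2$, and the same holds for $\beta$.

We may assume that $M$ is nondecreasing. Choose positive integers $q_1<q_2<\cdots$, each dividing the next, with $q_{j+2}\ge q_j(j+M(q_{j+1}))$. Set

$$
\alpha=\sum_{j\text{ odd}}1/q_j,\qquad\beta=\sum_{j\text{ even}}1/q_j .
$$

For odd $j$, the number $q_j\alpha$ exceeds an integer by some $\eta_j$ with $0<\eta_j\le2/(j+M(q_{j+1}))$. Since $\eta_j\to0$, the number $\alpha$ is irrational. On $[q_j,q_j+\eta_j]$ we have $D_\alpha\le C\eta_j^2$. For large odd $j$, this yields

$$
G(q_j)\ge \frac1{C\eta_j}\ge\frac{M(q_{j+1})}{2C}.
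$$

Even $j$ are treated with $\beta$. By monotonicity, $M\le2CG$ on $[q_j,q_{j+1}]$ for all large $j$. Enlarging $C$ covers the remaining bounded interval. ∎

## III. Converse theorems for lifted stabilization

Section III-A shows how to replace a smooth function by a formula of fixed size. Section III-B uses this to characterize (2), and Section III-C gives conditions under which elementary functions suffice.

### A. Approximation with a fixed number of basis functions

**Proposition 7.** Let $G$ be a scale and $h\in C^2(\mathbb R^n)$. Suppose there is $C_0$ such that, for every $\xi$, the quantities $|h|,|\nabla h|,|\nabla^2h|$ are at most $C_0G(|\xi|^2)$ on the closed unit ball around $\xi$. Then, for every $\delta>0$, there is a function $\tilde h$ with

$$
\langle\tilde h-h\rangle\le\delta/G(|\xi|^2)\quad\text{on }\mathbb R^n .
$$

It is a polynomial in $\xi$ and the results of at most $24n^2$ elementary steps starting from $\xi$ and $G(|\xi|^2)$. If $G=\exp_\ell$, these results and their companions are tower-bounded.

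*Proof.* In this proof, constants denoted by $C$ depend only on $n$.

(i) **Storing a table.** The polynomial $2a^2+a$ maps $\mathbb Z$ injectively into $\mathbb N_0$, and $(a+b)^2+a$ maps $\mathbb N_0^2$ injectively into $\mathbb N_0$. Composing them gives an injective polynomial map $\iota:\mathbb Z^n\to\mathbb N_0$ with $\iota(\nu)\ge|\nu|$.

Let $\epsilon>0$, and let real numbers $t_\nu$, $\nu\in\mathbb Z^n$, satisfy $|t_\nu|\le C_1(1+|\nu|^2)$. We claim that, for suitable $a,c$,

$$
T(y)=C_1(1+|y|^2)\sin\big(c\,e^{a\iota(y)^2}\big)\quad\text{satisfies}\quad|T(\nu)-t_\nu|\le\epsilon e^{-|\nu|}. \tag{4}
$$

Choose nested closed intervals $I_j$, $j\ge0$, of length $2\pi e^{-aj^2}$ as follows. If $j=\iota(\nu)$, then $I_j$ contains a value of $c$ for which $T(\nu)=t_\nu$, and we let $I_{j+1}$ contain this value. Otherwise, the position of $I_{j+1}\subset I_j$ is arbitrary. For the common point $c$ of the intervals, the error at $\nu$ is at most $2\pi C_1(1+|\nu|^2)e^{-a(2|\nu|+1)}$. This gives (4) for large $a$.

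(ii) **Reading the table.** Put $\kappa=\sin^2\frac{\pi}{2n+2}$ and $\eta(y)=\eta_0\exp(-e^{|y|^2})$ with $0<\eta_0\le1$. With $s_i=\cos^2\pi y_i-\kappa/2$, define

$$
r_i(y)=y_i-\frac1\pi\arctan\frac{\sin\pi y_i\cos\pi y_i}{\cos^2\pi y_i+\eta},\qquad w(y)=\prod_{i=1}^n\Big(s_i+\sqrt{s_i^2+\eta^4}\Big).
$$

Let $\Theta=1+2|y|e^{|y|^2}$. Then $|\nabla\eta|\le\Theta\eta\le C$. Hence, everywhere,

$$
w>0,\qquad\langle w\rangle\le C,\qquad|r-y|\le\sqrt n/2,\qquad|Dr|\le C\eta^{-2}.
$$

We distinguish two cases.

- Suppose $\cos^2\pi y_i\ge\kappa/4$ for all $i$. Regarded as a function of independent variables $(y,\eta)$, the map $r$ is smooth there up to $\eta=0$, where it equals $\lfloor y\rceil$. Since $r-y$ is periodic in $y$, we obtain $|r-\lfloor y\rceil|+|Dr|\le C\Theta\eta$.
- Otherwise, some $s_i<-\kappa/4$. The corresponding factor of $w$ equals $\eta^4/(\sqrt{s_i^2+\eta^4}-s_i)$, so $\langle w\rangle\le C\Theta\eta^4$.

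Let $T^*(y)$ be the maximum of $\langle T\rangle$ on the ball of radius $\sqrt n$ around $y$. In both cases, wherever $\lfloor y\rceil$ is locally constant,

$$
\big\langle w\,(T(r)-T(\lfloor y\rceil))\big\rangle\le C\,T^*\Theta\,\eta .
$$

The function $T^*\Theta$ is bounded by the exponential of a polynomial in $|y|$. Together with (4), this gives, for all sufficiently small $\eta_0$,

$$
\big\langle w\,(T(r)-t_{\lfloor y\rceil})\big\rangle\le C\epsilon e^{-|y|}. \tag{5}
$$

(iii) **A partition of unity.** As in Kolmogorov's construction [18], we use diagonal shifts $\sigma_j=\frac j{n+1}(1,\dots,1)$, $j=0,\dots,n$. Modulo $1$, the inequality $\cos^2\pi s<\kappa$ defines an open interval of length $1/(n+1)$. For each $i$, it therefore holds at $s=y_i-j/(n+1)$ for at most one $j$. Consequently, some $j$ satisfies $w(y-\sigma_j)\ge\kappa^n$. The functions

$$
\chi_j(y)=\frac{w(y-\sigma_j)}{\sum_lw(y-\sigma_l)}
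$$

thus sum to one and satisfy $\langle\chi_j\rangle\le C$, independently of $\eta_0$.

(iv) **Refining the grid at infinity.** Set $\Gamma(\xi)=b\,e^{G(|\xi|^2)}$ and $Y(\xi)=\Gamma(\xi)\xi$. Since $G(s)\ge 1+s$ and $G'$ is bounded by a polynomial in $G$, every sufficiently large $b$ gives

$$
|DY|\le\Gamma^{3/2},\qquad\sqrt n+|\xi|\le\Gamma^{1/4},\qquad C_0G(|\xi|^2)\le\Gamma^{1/4}. \tag{6}
$$

The radial map $Y$ is a homeomorphism of $\mathbb R^n$, and $\Gamma\le be^{G(1)}+|Y|$. Write $\bar\Gamma,\bar Y$ for the values at a second point $\bar\xi$. Then

$$
2(Y-\bar Y)^\top(\xi-\bar\xi)=(\Gamma+\bar\Gamma)|\xi-\bar\xi|^2+(\Gamma-\bar\Gamma)(|\xi|^2-|\bar\xi|^2).
$$

The last term is nonnegative, so

$$
|\xi-\bar\xi|\le2|Y-\bar Y|/\Gamma. \tag{7}
$$

Let $\ell_{j\nu}(\xi)=\sum_{i=0}^nt^{ij}_\nu\xi_i$, with $\xi_0:=1$, be the first-order Taylor polynomial of $h$ at $Y^{-1}(\nu+\sigma_j)$. By (6), its coefficients are bounded by the value of $\Gamma$ at that point, and so grow at most linearly in $|\nu|$. Apply (i) to obtain a function $T_{ij}$ for each table $t^{ij}$. Choose one $\eta_0$ for which (5) holds for all of them, and set

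$$
\tilde h(\xi)=\sum_{j=0}^n\chi_j(Y)\sum_{i=0}^nT_{ij}\big(r(Y-\sigma_j)\big)\,\xi_i .
$$

By continuity, it suffices to estimate the error on the dense set where all $\nu_j=\lfloor Y-\sigma_j\rceil$ are locally constant. By (5) and (6),

$$
\Big\langle\tilde h-\sum_j\chi_j(Y)\ell_{j\nu_j}\Big\rangle\le C\epsilon e^{-|Y|}\Gamma^{7/4}\le\Gamma^{-1/4},
$$

provided $\epsilon$ is chosen small after $b$ has been fixed.

By (7), the expansion point of $\ell_{j\nu_j}$ lies within $\sqrt n/\Gamma\le1$ of $\xi$. Taylor's theorem gives

$$
|\ell_{j\nu_j}-h|\le C\Gamma^{-7/4},\qquad|\nabla(\ell_{j\nu_j}-h)|\le C\Gamma^{-3/4}.
$$

The gradient of $\chi_j(Y)$ is at most $C\Gamma^{3/2}$. We conclude that $\langle\tilde h-h\rangle\le C\Gamma^{-1/4}$, which is at most $\delta/G(|\xi|^2)$ if $b$ was chosen large enough.

(v) **Counting.** Each $j$ requires two steps for $\eta$, then $5n$ steps for $r$ and $w$, and $2(n+1)$ steps for the tables. Two further steps give $\Gamma$ and the reciprocal in $\chi_j$. The total is $(n+1)(7n+4)+2\le24n^2$. Every denominator, including those of the companions, is bounded below by a positive constant or by a power of some $\eta(Y-\sigma_j)$. This proves the claim on tower bounds. ∎

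### B. Characterization of lifted quadratic stabilization

**Theorem 8.** Suppose Assumption 2 holds. Then the following are equivalent.

**(a)** There is a smooth feedback $k$ with $k(0)=0$ such that $F_\theta=f_\theta+g_\theta k$ has two properties:

- The origin of $\dot\xi=F_{\theta(t)}(\xi)$ is globally asymptotically stable, uniformly over all measurable $\theta(\cdot)$ with values in $\Sigma$. That is, the solutions obey a common $\mathcal{KL}$ bound.
- Some $S\succ0$ satisfies $DF_\theta(0)^\top S+S\,DF_\theta(0)\prec0$ for all $\theta\in\Sigma$.

**(b)** System (1) is quadratically stabilized in some lifting.

**(c)** System (1) is quadratically stabilized, with $\mathcal X=I$, in a lifting that adds at most $70n^2(m+1)$ components to $\Psi_0$. These are obtained from $\xi$ by polynomials, elementary steps, and two evaluations of functions of the form (3).

*Proof.* Clearly, (c) implies (b). If (b) holds, take $k=K\Psi$. The function $\Psi^\top\mathcal X\Psi$ decays exponentially along all solutions and dominates a positive multiple of $|\xi|^2$. This gives the first property. The second-order terms of (2) at the origin give the second, with $S=D\Psi(0)^\top\mathcal X\,D\Psi(0)$. It remains to show that (a) implies (c).

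(i) **A smooth certificate.** Put $q=\xi^\top S\xi$ and $K_0=Dk(0)$. By compactness, there is $\lambda>0$ with $DF_\theta(0)^\top S+S\,DF_\theta(0)\preceq-3\lambda S$ on $\Sigma$. Hence, for some $r>0$,

$$
\nabla\ln q\cdot(f_\theta+g_\theta u)\le-2\lambda\qquad\text{if }0<q\le2r,\ \ \theta\in\Sigma,\ \ u\in\{k(\xi),K_0\xi\}. \tag{8}
$$

We use the converse theorem of [5]. For a uniformly globally asymptotically stable system with a compact disturbance set and a continuous right-hand side that is locally Lipschitz in the state, uniformly in the disturbance, it provides a smooth, proper, positive definite $U$ that decreases strictly for all disturbance values. In our case, $\max_\theta\nabla U\cdot F_\theta<0$ away from the origin.

Choose $a>0$ with $\{U\le2a\}\subset\{q\le2r\}$. Let $h_0=\phi(U)$, where $\phi$ is smooth, nondecreasing, and zero on $[0,a]$. If $\phi'$ dominates a suitable locally bounded function on $[2a,\infty)$, then

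$$
(\nabla\ln q+\nabla h_0)\cdot F_\theta\le-2\lambda\qquad\text{for all }\xi\ne0,\ \theta\in\Sigma. \tag{9}
$$

The function $h_0$ is nonnegative and vanishes near the origin. By (8), we can interpolate there between $k$ and $K_0\xi$ with a cutoff function, without losing (9). We may therefore assume that

$$
k=K_0\xi+|\xi|^2(h_1,\dots,h_m)^\top
$$

with smooth functions $h_j$.

(ii) **A certificate of fixed size.** Suppose $\langle\tilde h_j-h_j\rangle\le\epsilon(\xi)\le1$ for $j=0,\dots,m$. Replacing every $h_j$ by $\tilde h_j$ changes the left side of (9) by at most $M(\xi)\epsilon(\xi)$, where

$$
M=\max_{\theta\in\Sigma}\Big(|F_\theta|+\sqrt m\,|\xi|^2|g_\theta|\,\big(|\nabla\ln q|+|\nabla h_0|+1\big)\Big).
$$

This function is locally bounded, also near the origin. By Lemma 6, there is a scale $G_1$ of the form (3) such that $M\le CG_1(|\xi|^2)$ and all $h_j$ satisfy the hypothesis of Proposition 7. Apply the proposition with $\delta$ small, and set

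$$
\tilde k=K_0\xi+|\xi|^2(\tilde h_1,\dots,\tilde h_m)^\top,\qquad v=e^{\tilde h_0/2}S^{1/2}\xi,\qquad V_0=|v|^2 .
$$

From now on, dots denote derivatives along $f_\theta+g_\theta\tilde k$, and all estimates are uniform in $\theta$. Since $\ln V_0=\ln q+\tilde h_0$ and $\tilde h_0\ge-1$, we have

$$
\dot V_0\le-\lambda V_0,\qquad V_0\ge e^{-1}q. \tag{10}
$$

Let $\psi$ consist of $\Psi_0$, the vector $\gamma_1(|\xi|^2)$ belonging to $G_1$, the results of all steps with their companions, $e^{\tilde h_0/2}$, and $\tilde k$. Shift each component so that it vanishes at the origin. Then $\psi$ is a lifting, $\tilde k$ is linear in $\psi$, and $v$ is polynomial in $\psi$.

(iii) **Absorbing the auxiliary functions.** Both $\psi$ and the closed-loop vector field vanish at the origin. Therefore

$$
\big(|\psi|^2+|\psi||\dot\psi|+|\dot V_0|\big)/V_0 \tag{11}
$$

is bounded on bounded subsets of $\mathbb R^n\setminus\{0\}$. By (10) and Lemma 6, it is at most $CG_2(V_0)$ for a second scale $G_2$ of the form (3). Let $|\gamma_2'|\le CG_2^N$, abbreviate $W=G_2(V_0)$, and define

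$$
\psi_+=\gamma_2(V_0)-\gamma_2(0),\qquad\zeta=W^{N+1}v .
$$

Monotonicity of $G_2$ gives $|\psi_+|\le CW^NV_0$, and the bound on (11) gives $|\dot\psi_+|\le CW^{N+1}V_0$. Since $V_0\le W$, the vector $\bar\psi=(\psi,\psi_+)$ satisfies

$$
|\bar\psi|^2+\tfrac d{dt}|\bar\psi|^2\le C_2W^{2N+2}V_0=C_2|\zeta|^2
$$

for some $C_2>0$. Moreover, $\dot W\le0$, so $\frac d{dt}|\zeta|^2\le-\lambda|\zeta|^2$.

Set $\mu=2C_2/\lambda$ and $\Psi=(\bar\psi,\sqrt\mu\,\zeta)$. This is a lifting, because $\bar\psi$ is one and $\zeta$ is polynomial in $\bar\psi$. It satisfies

$$
\tfrac d{dt}|\Psi|^2\le-|\bar\psi|^2-\tfrac\lambda2\mu|\zeta|^2\le-\min\{1,\lambda/2\}\,|\Psi|^2,
$$

which is (2). The number of added components is at most

$$
9+48n^2(m+1)+1+m+9+n\le70n^2(m+1).\qquad∎
$$

For a single system, condition (a) says that some smooth feedback is globally asymptotically stabilizing with a Hurwitz closed-loop Jacobian. The size of the lifting does not depend on the degree of the dynamics, the complexity of this feedback, or the speed of convergence. The system and the set $\Sigma$ enter the added functions only through finitely many real constants.

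Some of these constants store infinite tables, so the construction is not a numerical method. We also do not claim that (2) can be verified by an SOS program. What Theorem 8 shows is that the form of the certificate excludes nothing beyond condition (a).

### C. Elementary liftings

The integral (3) was used only to dominate locally bounded functions. If these are tower-bounded, iterated exponentials can take its place.

**Theorem 9.** Let Assumption 2 hold for a single system (1), with $\Psi_0$ and $1/p$ tower-bounded. Let $k$ be a smooth feedback with $k(0)=0$ that is tower-bounded together with its first two derivatives. Suppose that, for some $\ell$ and some $\lambda_0>0$, all closed-loop solutions satisfy

$$
|\xi(t)|\le\exp_\ell(|\xi(0)|)\,|\xi(0)|\,e^{-\lambda_0t},\qquad t\ge0. \tag{12}
$$

Then the system is quadratically stabilized, with $\mathcal X=I$, in a lifting that adds only elementary functions to $\Psi_0$.

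In particular, every globally exponentially stable rational vector field whose denominator has no real zero has a Lyapunov function $V$ that is elementary on $\mathbb R^n$, with $V\ge|\xi|^2$ and $\dot V\le-\varepsilon V$.

*Proof.* Let $F=f+gk$, with flow $\phi_t$. By (12), the origin is locally exponentially stable, so $DF(0)$ is Hurwitz [19, Ch. 4]. Choose $q,\lambda,r$ as in (8). Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,r]$, and one on $[2r,\infty)$. Define

$$
\omega=\chi(q)\big(1+(\nabla\ln q\cdot F+2\lambda)^2\big),\qquad h_0(\xi)=\int_0^\infty\omega(\phi_t(\xi))\,dt .
$$

Then $h_0\ge0$ vanishes on the forward invariant set $\{q\le r\}$, and $\nabla h_0\cdot F=-\omega$. Together with (8) and $1+s^2\ge s$, this gives (9).

The derivatives of $f$ and $g$ are polynomials in $\Psi_0$ and $1/p$. Hence $F$ and $\omega$ are tower-bounded together with their first two derivatives. By (12), the maximal norm of a solution and the time after which it stays in $\{q\le r\}$ are tower-bounded functions of the initial state. Gronwall's inequality, applied to the first and second variational equations, gives tower bounds for $D\phi_t$ and $D^2\phi_t$ up to that time. Thus $h_0$, $\nabla h_0$, and $\nabla^2h_0$ are tower-bounded.

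We now continue the proof of Theorem 8 from (9). The function $M$, and the functions $h_1,\dots,h_m$ with their first two derivatives, are tower-bounded. So $G_1$ can be taken to be an iterated exponential. By Proposition 7, $\psi$ is then tower-bounded, and so are its derivatives, which are polynomials in $\psi$. Hence (11) is tower-bounded, and $G_2$ can be an iterated exponential too.

For the last assertion, take $m=0$, $\Psi_0(\xi)=\xi$, and $V=|\Psi|^2$. The function $1/p$ is continuous and semialgebraic on $\mathbb R^n$, and is therefore polynomially bounded [20, Sec. 2.6]. ∎

**Example 10.** The system

$$
\dot\xi_1=\xi_1\xi_2-\xi_2^2-\xi_1,\qquad\dot\xi_2=\xi_1\xi_2+\xi_2^2-\xi_2
$$

is globally exponentially stable and has no global polynomial Lyapunov function [12]. Hence no lifting with polynomial components satisfies (2). By Theorem 9, a lifting with elementary components does.

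## IV. Beyond elementary basis functions

We now show that Theorem 8 becomes false if the added functions must be elementary. Section IV-A establishes a compactness property of elementary functions. Section IV-B applies it to a family of systems that are stable for irrational values of a parameter, but have many periodic orbits for rational values.

### A. A compactness property

Fix a connected open set $\Omega\subset\mathbb R^n$. Consider chains of rings $\mathbb R[\xi]=R_0\subset R_1\subset\cdots$ of functions on $\Omega$, where $R_j$ is obtained by adjoining, for some $h\in R_{j-1}$, one of the following:

1. $1/h$, where $h$ has no zero;
2. $e^h$ and $e^{-h}$;
3. $\cos h$ and $\sin h$;
4. $\ln h$, where $h>0$ and $1/h\in R_{j-1}$;
5. $\arctan h$, where $1/(1+h^2)\in R_{j-1}$.

Every $R_j$ is closed under differentiation. Any finitely many elementary functions lie in one such ring, since $\sqrt h=\exp(\frac12\ln h)$. The next lemma adapts a classical argument of differential algebra, cf. [21, Ch. 1].

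**Lemma 11.** For every $h\in R_j$ with $h\not\equiv0$, there are finitely many $a_J\in R_j$, indexed by multi-indices $J$, such that

$$
\sum_Ja_J\,\partial^Jh=1. \tag{13}
$$

*Proof.* We allow complex coefficients and take real parts at the end. It suffices to show that every nonzero ideal $I\subset R_j$ that is closed under differentiation contains $1$. For $j=0$, differentiate a nonzero polynomial until it is a nonzero constant. By induction, it is then enough to show $I\cap R_{j-1}\neq\{0\}$. In case 1, this follows by clearing denominators.

In cases 2 and 3, we have $R_j=R_{j-1}[\vartheta,\vartheta^{-1}]$, where $\vartheta$ is a real or imaginary exponential with $\partial_i\vartheta/\vartheta\in R_{j-1}$. In cases 4 and 5, we have $R_j=R_{j-1}[\vartheta]$ with $\partial_i\vartheta\in R_{j-1}$. Choose a nonzero function

$$
F=\sum_{l=0}^dc_l\vartheta^l\in I,\qquad c_l\in R_{j-1},
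$$

with $d$ minimal. Then $c_d\not\equiv0$, and we are done if $d=0$.

Otherwise, put $E=c_d\vartheta^d$ in cases 2 and 3, and $E=c_d$ in cases 4 and 5. Consider $E\,\partial_iF-F\,\partial_iE$, divided by $\vartheta^d$ in cases 2 and 3. It belongs to $I$ and is a polynomial in $\vartheta$ of degree less than $d$, so it vanishes identically. As this holds for all $i$, analyticity shows that $F$ is a nonzero constant multiple of $E$. Thus $c_d\in I$. ∎

Call a nonempty set $\Lambda\subset\Omega$ *thick* if, on every open ball $B\subset\Omega$ that meets $\Lambda$, the only analytic function vanishing on $B\cap\Lambda$ is zero.

**Lemma 12.** The pairs $(V,W)$ of elementary functions on $\Omega$ with $W\not\equiv0$ are a countable union of classes with the following property. For every sequence in one class and every thick set $\Lambda$, a subsequence converges uniformly, on some ball centered in $\Lambda$, to analytic functions $(V_*,W_*)$, where $W_*$ is bounded away from zero.

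*Proof.* Describe a pair by a chain of rings containing it. Record the types of the steps, and the polynomials in the generators that represent $V$, $W$, and the argument $h$ of each step. Also record an identity (13) for $W$, and one for the argument of each step of type 1 or 4, with coefficients in the preceding ring. A class is specified by the list of types and by one integer that bounds all orders $|J|$, all degrees, and the absolute values of all coefficients. There are countably many classes.

Given a sequence in one class, pass to a subsequence along which all coefficients converge. Suppose inductively that, on a ball $B$ meeting $\Lambda$, the generators of $R_{j-1}$ converge to analytic functions, locally uniformly with all derivatives. Then the next argument $h$ converges in the same sense to some $h_*$.

For types 2, 3, and 5, the new generators converge on $B$ as well. For types 1 and 4, identity (13) passes to the limit, so $h_*\not\equiv0$. By thickness, $h_*$ is nonzero at some point of $B\cap\Lambda$. The new generator converges on a small ball around this point, which replaces $B$.

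After the last step, $V$ and $W$ converge. We shrink the ball once more in the same way, using the identity for $W$. ∎

The argument does not extend to the integral (3), whose size on a ball is not controlled by its integrand on that ball.

### B. A polynomial system without elementary Lyapunov functions

We use standard properties of Smale's horseshoe [22, Secs. 2.5, 18.2]. It is a compact hyperbolic set of a planar diffeomorphism, on which the map is conjugate to a full shift. Its periodic points are dense in it. Each of its points is a limit of other points of the set along both its local stable curve and its local unstable curve, and these curves are transverse. The set and its conjugacy persist, and vary continuously, under $C^1$-small perturbations of the map or of a fixed iterate.

We first choose real trigonometric polynomials $X_3,X_4$ in $(t,\varphi_3,\varphi_4)$, $\pi$-periodic in each variable, with two properties. The function $X_3$ is $\sin^2\varphi_3$ times another such polynomial, and the time-$\pi$ map of the planar system

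$$
\dot\varphi_3=X_3(t,\varphi_3,\varphi_4),\qquad\dot\varphi_4=X_4(t,\varphi_3,\varphi_4) \tag{14}
$$

has a horseshoe. To obtain them, realize the stretching and folding of a rectangle by a smooth time-dependent vector field $(\hat X_3,\hat X_4)$ with compact support in $(0,\pi)^3$. Extend it periodically, and approximate $\hat X_3/\sin^2\varphi_3$ and $\hat X_4$ in $C^1$ by trigonometric polynomials.

Let $z\in\mathbb C^4\cong\mathbb R^8$ and $\rho=|z|^2$. Where $|z_1|=\dots=|z_4|\neq0$, the arguments $\varphi_j$ of $z_j$ satisfy

$$
e^{2i\varphi_j}=4z_j^2/\rho,\qquad\sin^2\varphi_3=4(\operatorname{Im}z_3)^2/\rho .
$$

Hence there are real homogeneous polynomials $P_3,P_4$ on $\mathbb R^8$, of a common degree $2d\ge2$, such that $P_j=\rho^dX_j(\varphi_1,\varphi_3,\varphi_4)$ on this set and $\operatorname{Im}z_3$ divides $P_3$. Put

$$
Q=(\operatorname{Im}z_1)^2+(\operatorname{Im}z_2)^2,\qquad b=\sup\frac{|P_3|}{1+\rho^d}<\infty,
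$$

and fix $c>5e^{2\pi}(\pi+b)$. For $\alpha\in(0,1)$, consider the rational system

$$
\begin{gathered}
\dot z_j=(a+i\omega_j)z_j,\qquad j=1,\dots,4,\\
a=\frac{P_3}{1+\rho^d}-\frac{c(1+\rho)}{1+\rho Q},\qquad\omega=\Big(1,\ \alpha,\ a,\ \frac{P_4}{1+\rho^d}\Big).
\end{gathered} \tag{15}
$$

For large $\rho$, the second term of $a$ gives a strong inward push when $z_1$ and $z_2$ are both almost real, and is small otherwise. Logarithmic spirals, which govern $z_3$, and horseshoe-type dynamics are also used in [12], to obstruct polynomial certificates.

**Theorem 13.** Let $\alpha\in(0,1)$ be irrational.

**(a)** The origin of (15) is globally asymptotically stable, its Jacobian is Hurwitz, and $|z(t)|\le e^\pi|z(0)|$ for $t\ge0$.

**(b)** For Lebesgue-almost every $\alpha$, the system has a proper, strict Lyapunov function that is elementary on $\mathbb R^8$.

**(c)** For all $\alpha$ outside a meager set, there is no continuous $V:\mathbb R^8\to\mathbb R$ with $V(0)=0$ that, on $\mathbb R^8\setminus\{0\}$, is elementary, positive, and satisfies $\dot V\le0$.

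The same statements hold for the polynomial system obtained by multiplying the vector field by $(1+\rho^d)(1+\rho Q)$.

*Proof.* The multiplier is at least one and equals one at the origin. It preserves orbits, global asymptotic stability, the Jacobian at the origin, and the sign of $\dot V$. It is therefore enough to treat (15).

(i) **Stability.** The eigenvalues at the origin have real part $-c$. Along a nonzero solution, $s=\ln|z|$ satisfies $\dot s=a$. Therefore

$$
z_3(t)=z_3(0)\,e^{(1+i)(s(t)-s(0))}.
$$

There is thus a number $s_*$ such that $\operatorname{Im}z_3=0$ whenever $s\in s_*+\pi\mathbb Z$. At these levels, $P_3=0$ and $\dot s<0$, so they can only be crossed downwards. This proves $|z(t)|\le e^\pi|z(0)|$.

If $z(t)\not\to0$, the solution eventually remains between two consecutive levels, say $e^{-2\pi}R\le\rho\le R$. With $t_1,t_2$ denoting arguments of $z_1(0),z_2(0)$, we have

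$$
Q\le\rho\max\{\sin^2(t+t_1),\ \sin^2(\alpha t+t_2)\}.
$$

Put $\tau=1/(1+R)$. Since $\alpha$ is irrational, there are arbitrarily late times $t_0$ at which both $t_0+t_1$ and $\alpha t_0+t_2$ are within $\tau$ of $\pi\mathbb Z$. On $[t_0,t_0+\tau]$, we then have $\rho Q\le4R^2\tau^2\le4$ and $1+\rho\ge e^{-2\pi}/\tau$. Consequently,

$$
s(t_0+\tau)-s(t_0)\le b-ce^{-2\pi}/5<-\pi .
$$

This contradiction proves (a).

(ii) **Almost every $\alpha$.** For almost every $\alpha$, there is $c_0>0$ with $\operatorname{dist}(q\alpha,\mathbb Z)\ge c_0q^{-2}$ for all integers $q\ge1$. Consecutive continued-fraction denominators then satisfy $q_{j+1}\le q_j^2/c_0$. The first denominator $q\ge2\pi/\tau$ is therefore $O(\tau^{-2})$.

Any $q$ consecutive multiples of $\alpha$ come within $2/q$ of every point modulo $1$. Considering the times in $-t_1+\pi\mathbb Z$, we see that a time $t_0$ as in (i) occurs in every interval of length $C(1+R)^2$.

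A solution has to cross $O(\ln(2+|z(0)|))$ levels to reach a fixed small ball on which exponential stability holds. It thus reaches this ball in a time bounded by a polynomial in $|z(0)|$. Together with (a), this gives (12), and Theorem 9 proves (b).

(iii) **Periodic orbits for rational $\alpha$.** Define the elementary map

$$
\Phi:\mathbb R^4\to\mathbb C^4\setminus\{0\},\qquad\Phi(\varphi)=\tfrac12e^{\varphi_3}\big(e^{i\varphi_1},\dots,e^{i\varphi_4}\big).
$$

With $\rho=e^{2\varphi_3}$, it sends solutions of

$$
\begin{gathered}
\dot\varphi_1=1,\qquad\dot\varphi_2=\alpha,\qquad\dot\varphi_4=\frac{X_4}{1+\rho^{-d}},\\
\dot\varphi_3=\frac{X_3}{1+\rho^{-d}}-\frac{c(1+\rho)}{1+\frac14\rho^2(\sin^2\varphi_1+\sin^2\varphi_2)}
\end{gathered} \tag{16}
$$

to solutions of (15).

Let $\alpha$ be rational with denominator $q$, and consider solutions with $\varphi_1=t$ and $\varphi_2=\sigma+\alpha t$. For $\sigma=\pi/(2q)$, the periodic function $\sin^2\varphi_1+\sin^2\varphi_2$ has no zero. It is therefore bounded below by a positive constant, uniformly for $\sigma$ in a small open interval $I$ around this value.

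As $\varphi_3\to\infty$, the difference between the equations for $y=(\varphi_3,\varphi_4)$ in (16) and those in (14) tends to zero in $C^1$, uniformly in $t$ and $\sigma\in I$. The horseshoe of (14) has translates by all multiples of $(\pi,0)$. A sufficiently distant translate thus persists as a horseshoe $H_\sigma$ of the map $y(0)\mapsto y(2\pi q)$, for all $\sigma\in I$.

Let $\Lambda\subset\mathbb R^4$ be the union of the orbits of (16) through the points $(0,\sigma,y)$, where $\sigma\in I$ and $y$ is periodic in $H_\sigma$. Every solution in $\Lambda$ satisfies

$$
\varphi(T)=\varphi(0)+\Delta\quad\text{for some }T>0\text{ and }\Delta\in(2\pi\mathbb Z)^2\times\{0\}^2 . \tag{17}
$$

We claim that $\Lambda$ is thick. Let an analytic function $E$ on a ball $B$ vanish on $B\cap\Lambda\neq\emptyset$. Near a point of $B\cap\Lambda$, use the flow to introduce local coordinates $(t,\sigma,y)$. Since periodic points are dense in $H_\sigma$, the function $E$ vanishes locally whenever $y\in H_\sigma$. Its derivatives in the stable and unstable directions therefore vanish at the given point.

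The hyperbolic periodic point $y$ continues smoothly with $\sigma$, and $t$ is free. This gives two further independent directions in which the derivative vanishes. Hence $\nabla E=0$ on $B\cap\Lambda$. Repeating the argument for the partial derivatives shows that all derivatives of $E$ vanish there, so $E\equiv0$.

(iv) **Nonexistence.** Suppose an irrational $\alpha$ admits a function $V$ as in (c). Let $\hat V=V\circ\Phi$, and let $W\le0$ be its derivative along (16). Both functions are elementary on $\mathbb R^4$. Moreover, $W\not\equiv0$, since otherwise $V$ would be a positive constant along a solution converging to the origin.

For each class of Lemma 12, let $\mathcal A$ be the set of irrational $\alpha$ that admit such a pair $(\hat V,W)$ in this class. We show that the closure of $\mathcal A$ contains no rational point of $(0,1)$. Then each $\mathcal A$ is nowhere dense, and (c) follows because there are countably many classes.

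Suppose that $\alpha_l\in\mathcal A$ converge to a rational $\alpha\in(0,1)$, and take $\Lambda$ from (iii). By Lemma 12, after passing to a subsequence, there are $\varepsilon>0$ and a ball $B$ centered at some $\varphi^0\in\Lambda$ on which $\hat V_l\to V_*$ uniformly and $W_l\le-\varepsilon$.

Let $T,\Delta$ be given by (17) for $\varphi^0$, and let $\varphi^l$ solve (16) with parameter $\alpha_l$ and initial value $\varphi^0$. By continuous dependence on $\alpha$, we have $\varphi^l(T)-\Delta\to\varphi^0$. Also, for large $l$, the solution $\varphi^l$ stays in $B$ during an initial interval of length $\tau\in(0,T]$ independent of $l$. Since $\Phi$ is invariant under translation by $\Delta$, and $W_l\le0$ everywhere,

$$
\hat V_l\big(\varphi^l(T)-\Delta\big)=\hat V_l\big(\varphi^l(T)\big)\le\hat V_l(\varphi^0)-\varepsilon\tau .
$$

Letting $l\to\infty$ gives $V_*(\varphi^0)\le V_*(\varphi^0)-\varepsilon\tau$, a contradiction. ∎

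By Baire's theorem, the irrational parameters covered by (c) form a dense uncountable set. For each of them, Theorem 8 with $m=0$ provides a lifting that satisfies (2). No such lifting has only elementary components, since $\Psi^\top\mathcal X\Psi$ would contradict (c). Replacing the quadratic form by a polynomial or a pole-free rational function of an elementary lifted state does not help either.

## V. Conclusion

We characterized the compact families of polynomializable systems that admit a linear feedback and a quadratic Lyapunov function on the image of some lifting. The conditions are smooth robust stabilizability and quadratic stability of the resulting linearizations, and $O(n^2(m+1))$ additional basis functions suffice. Real elementary functions are enough for a single system under tower bounds, but not for all globally asymptotically stable polynomial systems with Hurwitz Jacobian. Two evaluations of the integral (3) close this gap. It remains open whether counterexamples exist in lower dimensions, and for which systems a small lifting with an SOS certificate can be computed from data.
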